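# Codebooks of Least Confusion for Error-Bounded Block Decoders without List Output

Claude

*Autonomous unpublished manuscript*

**Abstract**—On the additive white Gaussian noise (AWGN) channel, an error-bounded decoder accepts a codeword if the received vector lies in a ball around it, and erases otherwise. All codebooks with disjoint balls have the same block error rate (BLER), but they split it differently into confusions (undetected errors) and erasures. This paper asks which of them has the fewest confusions. We prove that, for disjoint balls in $N$ dimensions and at every noise level, the derivatives of the pairwise confusion rate in the squared distance alternate in sign up to order $\lfloor N/2\rfloor+4$. This order is best possible up to $O(\sqrt N)$. For equidistant alphabets, such as BPSK and orthogonal signaling, the pairwise rate is completely monotonic in the Hamming distance on the same range. Over these alphabets, Hamming, Golay, Nordstrom–Robinson and MDS codes therefore minimize the confusion rate exactly among codes of their length and size with disjoint balls. Among equal-energy codebooks with disjoint balls, so does every known sharp configuration in dimension at least three, including the $E_8$ and Leech minimal vectors. These statements hold at every BLER target and every signal-to-noise ratio (SNR) at which disjoint balls are possible.

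**Index Terms**—Finite blocklength, bounded decoder, undetected error, universal optimality

## I. Introduction

A short packet can fail in two ways. The receiver may report a loss, or it may deliver a wrong message. Han *et al.* [1] call these events block erasures and block confusions. They analyze them for the $\varepsilon$-bounded decoder, whose decision regions are disjoint balls that contain the noise with probability $1-\varepsilon$. For this decoder the BLER is $\varepsilon$ whatever the codebook, so the only error probability that code design can improve is the confusion rate.

However, the available bounds do not say how to minimize it. The upper bound of [1] places all codewords at the smallest permitted distance. The lower bound rests on an approximate distance spectrum, and the extended version [2] presents it as an estimate. We therefore ask: *which codebook of a given size has the fewest confusions, and does the answer depend on the SNR and on $\varepsilon$?*

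The confusion rate is a sum of pairwise terms, which suggests the theory of universally optimal codes [4], [5]. That theory concerns completely monotonic potentials. The pairwise confusion rate is not completely monotonic in the squared distance on any interval (Lemma 1).

In this work, we show that disjointness of the balls supplies enough monotonicity nonetheless. For equally likely codewords and disjoint balls, we obtain the following at every noise level.

1. In $N$ dimensions, the first $\lfloor N/2\rfloor+4$ derivatives of the pairwise rate in the squared distance alternate in sign. Every order above $N/2+2\sqrt N+6$ fails for some $\varepsilon$ (Theorem 1).
2. Over an equidistant alphabet, all finite differences in the Hamming distance alternate (Theorem 2). The AWGN confusion rate is thus a positive combination of the code's mean list sizes under symbol erasures (Theorem 3).
3. Over such an alphabet, every universally optimal code has the fewest confusions for its size (Theorem 4). Maximum distance separable (MDS) codes and Hamming codes also have the most confusions for their minimum distance (Theorem 5).
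4. Every known sharp configuration in dimension $N\ge3$ has the fewest confusions among equal-energy codebooks of its size (Theorem 6).

Sec. II discusses earlier work and Sec. III fixes the model. Sec. IV studies the pairwise confusion rate, and Sec. V derives the bounds and the codebooks that attain them. Sec. VI gives examples and Sec. VII concludes. Proofs are in the appendices.

## II. Related Works

The trade-off between undetected errors and erasures goes back to Forney [7]. Dolinar *et al.* [8] studied it at finite blocklength with bounded-angle decoders. Our model is that of [1], which was extended to idle blocks in [2] and to QAM ensembles in [3]. These three papers give bounds and estimates rather than optimal codebooks.

Cohn and Kumar [4] proved that sharp configurations on spheres minimize every completely monotonic energy. In Hamming space, Ashikhmin and Barg [6] showed that many classical codes minimize all binomial moments, and hence the undetected error probability on symmetric discrete channels. Cohn and Zhao [5] developed this into a discrete theory of universal optimality, which was recently applied to wiretap codes [10]. The closest result to ours is their observation that, with BPSK on the AWGN channel, these codes minimize the *union bound* on the maximum likelihood error probability; see also [9]. Our results concern an exact error probability on this channel. We use the optimality theorems of [4]–[6] as they stand, and our main contribution is the monotonicity that makes them applicable.

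The pairwise confusion rate is a noncentral chi-square distribution function, that is, one minus a Marcum $Q$-function. Its monotonicity, convexity and log-concavity are studied in [2], [11], [12]. We know of no earlier sign result of an order that grows with the dimension. Our proof combines Kendall's first-passage identity [13] with a Bessel ratio bound of Amos's type [14].

## III. Error-Bounded Decoding without List Output

A codeword $\mathbf x$ is drawn uniformly from a finite codebook $\mathcal X\subset\mathbb R^N$ with $|\mathcal X|\ge2$. The receiver observes $\mathbf x+\mathbf w$, where $\mathbf w\sim\mathcal N(0,\sigma^2I_N)$. Given $\varepsilon\in(0,1)$, define $R$ by $P(\|\mathbf w\|\ge R)=\varepsilon$. The decoder outputs a codeword at distance less than $R$ from the observation, and erases if there is none.

To exclude list output, the minimum distance must satisfy $D_{\min}(\mathcal X)\ge2R$. We call such codebooks **admissible**. Their confusion and erasure rates are

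$$P_{\rm con}(\mathcal X)=\frac1{|\mathcal X|}\sum_{\mathbf x\ne\mathbf x'}P_{\rm pair}(\|\mathbf x-\mathbf x'\|),\qquad P_{\rm ers}=\varepsilon-P_{\rm con},\tag{1}$$

where the sum is over ordered pairs and

$$P_{\rm pair}(D)=F_N(\rho;D^2/\sigma^2),\qquad \rho\triangleq R^2/\sigma^2 .\tag{2}$$

Here $F_\nu(\cdot\,;\lambda)$ is the chi-square distribution function with $\nu$ degrees of freedom and noncentrality $\lambda$, and $f_\nu(\cdot\,;\lambda)$ is its density. As $\varepsilon$ ranges over $(0,1)$, $\rho$ ranges over $(0,\infty)$. With $\lambda=D^2/\sigma^2$, the condition $D\ge2R$ reads $\lambda\ge4\rho$.

We use the following standard identities, valid for real $\nu>0$, where $I_\alpha$ is the modified Bessel function:

$$f_\nu(u;\lambda)=\tfrac12e^{-(u+\lambda)/2}(u/\lambda)^{\nu/4-1/2}I_{\nu/2-1}(\sqrt{\lambda u}),\tag{3}$$

$$f_\nu(u;\lambda+2c)=\sum_{j\ge0}e^{-c}\frac{c^j}{j!}f_{\nu+2j}(u;\lambda)\qquad(c\ge0),\tag{4}$$

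$$-\partial_\lambda F_\nu=f_{\nu+2},\qquad-\partial_\lambda f_\nu=\tfrac12(f_\nu-f_{\nu+2}).\tag{5}$$

We consider two classes of codebooks. A **spherical codebook** has $\|\mathbf x\|^2=E$ for every codeword. A **code over an equidistant alphabet** is a set $\mathcal X\subseteq\mathcal M^n$, where $\mathcal M$ consists of $M\ge2$ signal points at mutual squared distance $\Delta$. BPSK, simplex and orthogonal signaling are examples. In this case $N\ge n$, and we write

$$p(d)\triangleq P_{\rm pair}(\sqrt{\Delta d}),\qquad d_0\triangleq\lceil4R^2/\Delta\rceil .$$

Such a code is admissible exactly when its minimum Hamming distance satisfies $d_{\min}\ge d_0$.

## IV. Sensitivity of the Pairwise Confusion Rate

### A. Failure of Complete Monotonicity

We first show that the derivatives of $P_{\rm pair}$ in $D^2$ never all alternate.

**Lemma 1.** *For every $N\ge1$, $\rho>0$ and $\lambda\ge0$, there is an order $m$ with $(-\partial_\lambda)^mF_N(\rho;\lambda)<0$.*

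*Proof.* See Appendix A. ∎

### B. A Positivity Principle

By Eqs. (4) and (5), derivatives and differences in $\lambda$ are signed combinations of densities with shifted degrees of freedom. We record the shifts with a variable $z$. Fix $\rho,\lambda>0$ and $\mu\ge0$, and define

$$\langle z^a\rangle(t)\triangleq f_{\mu t+2a+2}(\rho t;\lambda t),\qquad a\ge0,\ t>0.\tag{6}$$

Extend $\langle\cdot\rangle$ linearly to series $\sum_{j\ge0}c_jz^{a+j}$ with $a\ge0$ and $\sum_jc_jz^j$ entire. All series below are of this kind. We ultimately need only $t=1$, but the extra variable turns products into convolutions.

**Lemma 2.** *Let $G$ and $H$ be such series, with all exponents of $H$ positive. Then*

$$\langle HG\rangle(t)=\int_0^t\frac2\tau\,\langle zH'\rangle(\tau)\,\langle G\rangle(t-\tau)\,d\tau .\tag{7}$$

*Proof.* See Appendix B. ∎

The sign of a long product can therefore be checked one factor at a time.

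**Lemma 3.** *Let $v>0$ satisfy $\rho\le\mu v+\lambda v^2$. Let*

$$H(z)=z^a\Big(h_0-\sum_{j\ge1}h_jz^j\Big),\qquad a>0,\quad h_0>0,\quad h_j\ge0,$$

*and suppose that $H'(v)\ge0$. If $\langle G\rangle>0$ on $(0,\infty)$, then $\langle HG\rangle>0$ on $(0,\infty)$.*

*Proof.* See Appendix C. ∎

### C. Pairwise Rate versus Euclidean Distance

Let $K_N\triangleq\lfloor N/2\rfloor+4$.

**Theorem 1.** *Let $N\ge1$.*

*(i) For every $\rho>0$, $\lambda\ge4\rho$ and $0\le m\le K_N$,*

$$(-\partial_\lambda)^mF_N(\rho;\lambda)>0.$$

*(ii) For every $m>N/2+2\sqrt N+6$, there is a $\rho>0$ for which this quantity is negative at $\lambda=4\rho$.*

*Proof.* See Appendix D. ∎

The proof applies Lemma 3 to $H=z(1-z)$, so that each derivative uses two dimensions. The derivative of this factor is nonnegative up to $v=1/2$. With $\mu=0$, this value of $v$ corresponds exactly to the no-list condition $D\ge2R$.

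### D. Pairwise Rate versus Hamming Distance

For BPSK we have $N=n$, and differences of order up to $n-d_0$ occur. This can be nearly twice the order that Theorem 1 permits for derivatives. The differences nevertheless all alternate.

**Theorem 2.** *For every equidistant alphabet, every $\sigma$ and $\varepsilon$, and all integers $d\ge d_0$ and $m\ge0$ with $d+m\le n$,*

$$\delta_m(d)\triangleq\sum_{l=0}^m(-1)^l\binom ml\,p(d+l)>0 .$$

*That is, $p$ is completely monotonic on $\{d_0,\dots,n\}$.*

*Proof.* See Appendix E. ∎

## V. Bound Analysis

In Secs. V-A to V-C the alphabet is equidistant. Throughout, $\sigma$ and $\varepsilon$ are arbitrary.

### A. Block Confusions in Terms of Symbol Erasures

Send a uniformly random codeword and erase all but $j$ uniformly chosen positions. The mean number of wrong codewords that agree with the remaining symbols is the normalized binomial moment

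$$L_j(\mathcal X)\triangleq\frac1{|\mathcal X|}\sum_{\mathbf x\ne\mathbf x'}\binom{n-d(\mathbf x,\mathbf x')}{j}\Big/\binom nj .$$

**Theorem 3.** *Every admissible $\mathcal X\subseteq\mathcal M^n$ satisfies*

$$P_{\rm con}(\mathcal X)=\sum_{j=0}^{n-d_0}\beta_jL_j(\mathcal X),\qquad\beta_j\triangleq\binom nj\delta_j(n-j)>0 .\tag{8}$$

*Proof.* Newton's interpolation formula at the point $n$ gives

$$p(d)=\sum_{j=0}^{n-d}\delta_j(n-j)\binom{n-d}j .\tag{9}$$

Insert this into Eq. (1). Positivity follows from Theorem 2. ∎

The channel and the decoder enter Eq. (8) only through the weights $\beta_j$, and the code only through the $L_j$. Every bound on binomial moments thus becomes a bound on confusions.

### B. Lower Bound of the Block Confusion Rate

A code is **universally optimal** if it minimizes every $L_j$ among the codes in $\mathcal M^n$ of its size. This is equivalent to the definition in [5], by [5, Lemma 4]. By [6] and [5, Table I], examples include the Hamming codes, the extended binary Hamming codes, the Hadamard codes, the binary and ternary Golay codes and their extensions, the Nordstrom–Robinson code, and all MDS codes.

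**Theorem 4.** *Let $\mathcal X\subseteq\mathcal M^n$ be admissible.*

*(i) If $\mathcal C\subseteq\mathcal M^n$ is universally optimal and $|\mathcal C|=|\mathcal X|$, then $\mathcal C$ is admissible and $P_{\rm con}(\mathcal X)\ge P_{\rm con}(\mathcal C)$. Equality holds exactly when the two codes have the same distance distribution.*

*(ii) If $|\mathcal X|=M^k$ for an integer $k$, then*

$$P_{\rm con}(\mathcal X)\ge\sum_{j=0}^{k-1}\beta_j\,(M^{k-j}-1),$$

*with equality exactly when $\mathcal X$ is MDS.*

*Proof.* See Appendix F. ∎

### C. Upper Bound of the Block Confusion Rate

The same expansion bounds the confusion rate from above, and hence the erasure rate from below.

**Theorem 5.** *Let $\mathcal X\subseteq\mathcal M^n$, of any size, have $d_{\min}\ge d\ge d_0$.*

*(i) We have*

$$P_{\rm con}(\mathcal X)\le\sum_{j=0}^{n-d}\beta_j\min\left\{M^{n-d+1-j}-1,\ (|\mathcal X|-1)\frac{\binom{n-d}j}{\binom nj}\right\}.\tag{10}$$

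*An MDS code of length $n$ and distance $d$, if one exists, attains this bound and has the largest confusion rate of all such $\mathcal X$.*

*(ii) If $d=3$, $n=(M^r-1)/(M-1)$, and $\mathcal H\subseteq\mathcal M^n$ is a perfect single-error-correcting code, then $P_{\rm con}(\mathcal X)\le P_{\rm con}(\mathcal H)$.*

*Proof.* See Appendix G. ∎

Take $d=d_0$ and keep only the second entry of each minimum. By Eq. (9), this gives the bound $(|\mathcal X|-1)p(d_0)$ of [1], [2]. Hence Eq. (10) is never weaker.

### D. Lower Bound for Spherical Codebooks

We now drop the alphabet. A **sharp configuration** is a finite subset of a sphere that has $s$ distances between distinct points and is a spherical $(2s-1)$-design.

**Theorem 6.** *Let $\mathcal C\subset\mathbb R^N$ be a sharp configuration with $2s\le K_N$, or the icosahedron in $\mathbb R^3$, scaled to energy $E$. Let $\mathcal X\subset\mathbb R^N$ be an admissible spherical codebook of the same size and energy. Then $\mathcal C$ is admissible and*

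$$P_{\rm con}(\mathcal X)\ge P_{\rm con}(\mathcal C).$$

*If $\mathcal C$ consists of the minimal vectors of $E_8$ or of the Leech lattice, equality holds only when $\mathcal X$ is isometric to $\mathcal C$.*

*Proof.* See Appendix H. ∎

This covers every sharp configuration with $N\ge3$ in the list of known examples [4, Table 1]. The condition always holds for $s\le2$, which includes simplex and biorthogonal codebooks. Apart from the icosahedron, the other entries have $(N,s)=(7,3)$, $(8,4)$, $(22,3)$, $(23,3)$, $(23,4)$ or $(24,6)$. For $E_8$ the condition holds with equality, since $2s=K_8=8$.

## VI. Numerical Examples

Table I lists five exact minima, with $q(u)\triangleq P_{\rm pair}(\sqrt{uE})$. The first three are minima over all admissible BPSK codes, linear or not. The last two are minima over all admissible spherical codebooks.

The formulas hold for every $\varepsilon$. The last column gives the threshold of admissibility for $\varepsilon=0.05$, the value used in [1], with $E_{\rm b}=E/\log_2|\mathcal X|$ and $N_0=2\sigma^2$. It is computed from the quantiles $\rho\approx15.51$, $26.30$ and $36.42$ for $N=8$, $16$ and $24$. Below the threshold, no codebook of the class is admissible. From the threshold on, the listed codebook is optimal.

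**Table I. Exact minimum confusion rates**

| $N$ | Size | Minimizer | Minimum of $P_{\rm con}$ | Threshold $E_{\rm b}/N_0$ (rounded) |
|---|---|---|---|---|
| 8 | 16 | Extended Hamming | $14p(4)+p(8)$ | 5.9 dB |
| 16 | 256 | Nordstrom–Robinson | $112p(6)+30p(8)+112p(10)+p(16)$ | 6.4 dB |
| 24 | 4096 | Extended Golay | $759p(8)+2576p(12)+759p(16)+p(24)$ | 6.6 dB |
| 8 | 240 | $E_8$ | $56q(1)+126q(2)+56q(3)+q(4)$ | 5.9 dB |
| 24 | 196560 | Leech | $4600[q(1)+q(3)]+47104[q(\frac32)+q(\frac52)]+93150q(2)+q(4)$ | 6.2 dB |

For the Golay parameters, the lower estimate of [1], [2] is $\binom{24}{8}2^{-12}p(8)\approx180\,p(8)$. The true minimum is more than four times as large.

## VII. Conclusion and Outlooks

We have shown that disjoint decision balls give the pairwise confusion rate about $N/2$ orders of monotonicity in the squared distance. Over equidistant alphabets they give it complete monotonicity in the Hamming distance. Wherever a universally optimal code or a configuration covered by Theorem 6 exists, one codebook therefore has the fewest confusions in its class at all feasible SNRs and BLER targets.

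The method leaves several cases open. Theorem 6 does not cover the 600-cell, and Theorem 2 does not cover general PSK or QAM alphabets. For sizes without a universally optimal code, Eq. (8) still applies, but the minimizer may change with the SNR. The exact order in Theorem 1 also remains to be found.

## Appendix A: Proof of Lemma 1

Let $\phi$ be the standard Gaussian density on $\mathbb R^N$ and $B$ the centered ball of radius $\sqrt\rho$. Then

$$F_N(\rho;\lambda)=e^{-\lambda/2}\int_B\phi(\mathbf u)\cosh(\sqrt\lambda\,u_1)\,d\mathbf u,$$

which is an entire function of $\lambda$. Suppose that $(-\partial_\lambda)^mF_N\ge0$ for all $m$ at some $\lambda_0\ge0$. The Taylor series at $\lambda_0$ then shows that $F_N(\rho;\lambda)\ge0$ for all $\lambda\le0$. This says that the radial function $\phi\mathbf 1_B$ has a nonnegative Fourier transform.

A bounded integrable function with nonnegative Fourier transform has an integrable transform, so it agrees almost everywhere with a continuous function. But $\phi\mathbf 1_B$ jumps on the boundary of $B$, a contradiction. ∎

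## Appendix B: Proof of Lemma 2

Let $(S_t)$ be the increasing Lévy process with

$$\mathbb E\,e^{-\theta S_t}=(1+2\theta)^{-\mu t/2}\exp\Big(-\frac{\lambda t\theta}{1+2\theta}\Big).$$

It is a gamma process plus a compound Poisson process. The variable $S_t$ is chi-square with $\mu t$ degrees of freedom and noncentrality $\lambda t$.

Put $X_t=\rho t-S_t$ and $T_y=\inf\{t:X_t>y\}$. Since $X$ has no positive jumps, $X_{T_y}=y$ whenever $T_y<\infty$. Kendall's identity [13, Ch. VII, Cor. 3] states that, as measures on $(0,\infty)^2$,

$$\tau\,P(T_y\in d\tau)\,dy=y\,P(X_\tau\in dy)\,d\tau .\tag{11}$$

Let $g_\nu$ be the central chi-square density, set to zero on $(-\infty,0]$. Degrees of freedom add under convolution, so

$$\langle z^a\rangle(t)=\mathbb E\,g_{2a+2}(X_t).\tag{12}$$

Let $a>0$, and let $Y$ have density $g_{2a}$ and be independent of $X$. We have $y\,g_{2a}(y)=2a\,g_{2a+2}(y)$. Integrating Eq. (11) against $g_{2a}(y)$ therefore gives

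$$P(T_Y\in d\tau)=\frac{2a}\tau\,\langle z^a\rangle(\tau)\,d\tau .\tag{13}$$

Let $c\ge0$. Since $g_{2a}*g_{2c+2}=g_{2a+2c+2}$, Eq. (12) gives

$$\langle z^{a+c}\rangle(t)=\mathbb E\,g_{2c+2}(X_t-Y).$$

The quantity under the expectation vanishes unless $T_Y<t$, and in that case $X_t-Y=X_t-X_{T_Y}$. The strong Markov property and Eq. (13) yield

$$\langle z^{a+c}\rangle(t)=\int_0^t\frac{2a}\tau\,\langle z^a\rangle(\tau)\,\langle z^c\rangle(t-\tau)\,d\tau .$$

This is Eq. (7) for monomials. The measure (13) has mass at most one, $0\le\langle z^c\rangle\le1/2$, and the coefficients of $G$ and $H$ are absolutely summable. We may therefore sum term by term. ∎

## Appendix C: Proof of Lemma 3

We first show that

$$\langle z^{a+1}\rangle(t)<v\,\langle z^a\rangle(t)\qquad\text{for all }a>0,\ t>0.\tag{14}$$

Put $\nu=\mu t+2a$ and evaluate all densities at $(\rho t;\lambda t)$. We use two facts about Bessel functions of order $\alpha>0$: the recurrence $I_{\alpha-1}(y)-I_{\alpha+1}(y)=(2\alpha/y)I_\alpha(y)$, and the Turán inequality $I_{\alpha-1}I_{\alpha+1}\le I_\alpha^2$ [15]. By Eq. (3), with $\alpha=\nu/2$, they become

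$$\rho t\,f_\nu=\nu f_{\nu+2}+\lambda t\,f_{\nu+4},\qquad f_\nu f_{\nu+4}\le f_{\nu+2}^2 .$$

Let $\omega=f_{\nu+4}/f_{\nu+2}=\langle z^{a+1}\rangle(t)/\langle z^a\rangle(t)$. Then

$$\rho t=\frac{f_{\nu+2}}{f_\nu}(\nu+\lambda t\omega)\ge\omega(\nu+\lambda t\omega)>t(\mu\omega+\lambda\omega^2).$$

Hence $\mu\omega+\lambda\omega^2<\mu v+\lambda v^2$, which proves Eq. (14).

If $h_j>0$ for some $j\ge1$, iterating Eq. (14) gives

$$\langle zH'\rangle=ah_0\langle z^a\rangle-\sum_{j\ge1}(a+j)h_j\langle z^{a+j}\rangle>\langle z^a\rangle\,v^{1-a}H'(v)\ge0 .$$

Otherwise $\langle zH'\rangle=ah_0\langle z^a\rangle>0$. In both cases the integrand in Eq. (7) is positive. ∎

## Appendix D: Proof of Theorem 1

*(i)* The case $m=0$ is clear. For $m\ge1$, take $\mu=0$ and $v=1/2$. Then $\rho\le\lambda v^2$, as Lemma 3 requires. By Eq. (5),

$$(-\partial_\lambda)^mF_N(\rho;\lambda)=2^{1-m}\big\langle z^{N/2}(1-z)^{m-1}\big\rangle(1).\tag{15}$$

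Since $m\le K_N$, we can write $m-1=l+c$ with integers $0\le l\le N/2$ and $0\le c\le3$. Then

$$z^{N/2}(1-z)^{m-1}=z^{N/2-l}\,[z(1-z)]^l\,(1-z)^c .$$

Lemma 3 applies to $z(1-z)$ and to every positive power of $z$. It remains to show that $\langle(1-z)^c\rangle>0$.

Let $\eta=\sqrt{\rho/\lambda}\le1/2$. For integers $j$ we have $I_j(y)=\frac1\pi\int_0^\pi e^{y\cos\theta}\cos j\theta\,d\theta$. With Eq. (3), this gives

$$\langle(1-z)^c\rangle(t)=\frac{e^{-(\rho+\lambda)t/2}}{2\pi}\int_0^\pi e^{t\sqrt{\rho\lambda}\cos\theta}\,\operatorname{Re}\big[(1-\eta e^{i\theta})^c\big]\,d\theta .$$

Now $|\arg(1-\eta e^{i\theta})|\le\arcsin\eta\le\pi/6$. Since $c\le3$, the integrand is nonnegative, and it is positive near $\theta=0$.

*(ii)* Suppose that the quantity in Eq. (15) is nonnegative at $\lambda=4\rho$ for every $\rho>0$. By Eq. (3), this means that

$$\Psi(y)\triangleq\sum_{j=0}^{m-1}\binom{m-1}j\Big(-\frac12\Big)^jI_{N/2+j}(y)\ge0\qquad\text{for all }y>0.$$

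For $\xi>0$ we have $\int_0^\infty e^{-y\cosh\xi}I_\alpha(y)\,dy=e^{-\alpha\xi}/\sinh\xi$. Hence

$$\int_0^\infty e^{-y\cosh\xi}\,\Psi(y)\,dy=\frac{e^{-N\xi/2}\,(1-e^{-\xi}/2)^{m-1}}{\sinh\xi}.$$

The left side is nonincreasing in $\xi$. Taking the logarithmic derivative of the right side gives

$$m-1\le(N/2+\coth\xi)(2e^\xi-1).$$

Choose $e^\xi=1+N^{-1/2}$, so that $\coth\xi\le1+\sqrt N$. Then

$$m\le N/2+2\sqrt N+4+2/\sqrt N\le N/2+2\sqrt N+6 .\qquad∎$$

## Appendix E: Proof of Theorem 2

The case $m=0$ is clear, so let $m\ge1$. Put $b=\Delta/(2\sigma^2)$. Then $p(d)=F_N(\rho;2bd)$, and $d\ge d_0$ gives $\rho\le bd/2$.

In Eq. (6), choose $\mu=d$ and $\lambda=2bd$. Let $v\in(0,\frac12)$ be the solution of

$$b=\frac{2v}{1-4v^2}.\tag{16}$$

Then $\mu v+\lambda v^2=bd/2\ge\rho$, as Lemma 3 requires.

By Eqs. (4) and (5), for every $l\ge0$,

$$p(d+l)-p(d+l+1)=2\int_0^b\big\langle z^{(N-d)/2}e^{(bl+u)(z-1)}\big\rangle(1)\,du .$$

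Multiply by $(-1)^l\binom{m-1}l$ and sum over $l$. This gives

$$\delta_m(d)=2\int_0^b\big\langle H^{m-1}G_u\big\rangle(1)\,du,$$

where

$$H(z)=z^{1/2}\big(1-e^{b(z-1)}\big),\qquad G_u(z)=z^{(N-d-m+1)/2}e^{u(z-1)} .$$

The leading exponent of $G_u$ is positive because $d+m\le n\le N$. Its coefficients are nonnegative and not all zero, so $\langle G_u\rangle>0$. The series $H$ has the sign pattern of Lemma 3. It therefore suffices to prove $H'(v)\ge0$, which is equivalent to

$$e^{b(1-v)}-1\ge2bv .$$

By $e^y-1\ge y+y^2/2$ and Eq. (16), this follows from

$$v(1-v)^2\ge(3v-1)(1-2v)(1+2v).$$

For $v\le1/3$ the right side is nonpositive. For $1/3<v<1/2$ the left side is at least $1/8$. The right side is then at most $1/12$, since $(3v-1)(1-2v)\le1/24$. Applying Lemma 3 $m-1$ times completes the proof. ∎

## Appendix F: Proof of Theorem 4

*(i)* A code is admissible exactly when $L_{n-d_0+1}=0$. Since $L_j(\mathcal C)\le L_j(\mathcal X)$ for all $j$, the code $\mathcal C$ is admissible, and Eq. (8) gives the inequality.

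All $\beta_j$ are positive, so equality forces $L_j(\mathcal C)=L_j(\mathcal X)$ for $j\le n-d_0$. For larger $j$ both vanish. The $L_j$ and the distance distribution determine each other through a triangular linear system.

*(ii)* We use the standard counting bounds on binomial moments; compare [6]. Put $a_j=1+L_j$. A set $J$ of $j$ positions partitions $\mathcal X$ into cells of codewords that agree on $J$. The number $a_j$ is the average over $J$ of the sum of squared cell sizes, divided by $|\mathcal X|$.

Adding a position splits each cell into at most $M$ parts. By the Cauchy–Schwarz inequality,

$$a_{j-1}\le Ma_j,\qquad\text{and hence}\qquad a_j\ge|\mathcal X|M^{-j}.\tag{17}$$

If $d_{\min}\ge d$, the Singleton bound applied to each cell gives

$$a_j\le M^{n-d+1-j}\qquad(j\le n-d+1).\tag{18}$$

In particular $k\le n-d_0+1$, and Eqs. (8) and (17) give the claimed bound.

For an MDS code, Eqs. (17) and (18) coincide for $j\le k$, and $L_j=0$ for $j\ge k$, so equality holds. For any other admissible code, $d_0\le d_{\min}\le n-k$. Then Eq. (8) contains the additional term $\beta_kL_k>0$. ∎

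## Appendix G: Proof of Theorem 5

*(i)* The first entry of the minimum bounds $L_j$ by Eq. (18), and the second bounds it by the definition of $L_j$. Also $L_j=0$ for $j>n-d$. Now apply Eq. (8). An MDS code of distance $d$ has $L_j=M^{n-d+1-j}-1$ for all $j\le n-d$, which proves the remaining claims.

*(ii)* Fix a codeword $\mathbf x$ and a set $J$ of $j\ge1$ positions. Let $Q$ be the set of $M^{n-j}$ words that agree with $\mathbf x$ on $J$. The Hamming balls of radius one around the codewords are disjoint, and they meet $Q$ as follows.

- The ball of a codeword in $Q$ covers $1+(n-j)(M-1)$ words of $Q$.
- The ball of a codeword that differs from $\mathbf x$ in exactly one position of $J$ covers one word of $Q$.
- No other ball meets $Q$.

Averaged over $\mathbf x$ and $J$, there are $a_j$ codewords of the first kind and $j(a_{j-1}-a_j)$ of the second. Using $1+n(M-1)=M^r$, we obtain

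$$j\,a_{j-1}\le M^{n-j}+(jM-M^r)\,a_j,\tag{19}$$

with equality for the perfect code $\mathcal H$.

The coefficient of $a_j$ is nonnegative for $j\ge j_0\triangleq M^{r-1}$. Downward induction from $a_n=1$ therefore gives $a_j(\mathcal X)\le a_j(\mathcal H)$ for all $j\ge j_0-1$.

At $j=j_0$, Eq. (19) reads $a_{j_0-1}\le M^{n-r-(j_0-1)}$. Since $|\mathcal H|=M^{n-r}$, the two parts of Eq. (17) then give

$$a_j(\mathcal X)\le M^{n-r-j}\le a_j(\mathcal H)\qquad(j<j_0).$$

Thus $L_j(\mathcal X)\le L_j(\mathcal H)$ for every $j$. Both codes are admissible because $d_0\le3$, so Eq. (8) applies. ∎

## Appendix H: Proof of Theorem 6

We use the following facts from [4, Sec. 1]. Let $\mathcal C$ be a sharp configuration on the unit sphere with $s$ distances.

- It has the largest minimum distance among configurations of its size and dimension.
- If $\varphi\in C^{2s}((0,4])$ and $(-1)^m\varphi^{(m)}\ge0$ for all $m\le2s$, then $\mathcal C$ minimizes $\sum_{\mathbf x\ne\mathbf x'}\varphi(\|\mathbf x-\mathbf x'\|^2)$ among those configurations. If these inequalities are strict on $(0,4)$, every minimizer has the same distances as $\mathcal C$.
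- The $E_8$ and Leech configurations are determined up to isometry by their dimension, size and minimum distance.

The first fact shows that $\mathcal C$ is admissible. Let $u_0=4R^2/E\le4$ and $q(u)=P_{\rm pair}(\sqrt{uE})$. Define

$$\varphi(u)=\begin{cases}q(u),&u\ge u_0,\\[1mm]\displaystyle\sum_{m=0}^{K_N}\frac{(-1)^mq^{(m)}(u_0)}{m!}(u_0-u)^m,&u<u_0 .\end{cases}$$

This function is $K_N$ times continuously differentiable. By Theorem 1, $(-1)^m\varphi^{(m)}>0$ on $(0,4]$ for all $m\le K_N$.

After scaling to the unit sphere, an admissible codebook has all squared distances at least $u_0$. Its $\varphi$-energy therefore equals its size times its confusion rate. If $2s\le K_N$, the second and third facts now prove the theorem.

For the icosahedron only $K_3=5$ derivatives are available. As noted in [4], this suffices for an antipodal configuration with $s=3$, and we give the argument. Put $A(t)=\varphi(2-2t)$ and $\alpha=1/\sqrt5$. Let $h$ be the Hermite interpolant of $A$ at the nodes $-1,-\alpha,-\alpha,\alpha,\alpha$. For $t\in[-1,1)$, the remainder formula gives

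$$A(t)-h(t)=\frac{A^{(5)}(\zeta)}{5!}(t+1)(t^2-\alpha^2)^2\ge0$$

for some $\zeta\in[-1,1)$. In Newton form, $h$ is a positive combination of

$$1,\quad t+1,\quad(t+1)(t+\alpha),\quad(t+1)(t+\alpha)^2,\quad(t+1)(t+\alpha)(t^2-\alpha^2).$$

The factors $t+1$, $t+\alpha$ and $t^2-\alpha^2=(t^2-\frac13)+\frac2{15}$ have nonnegative Legendre coefficients. Hence so do their products, and so does $h$. Let $\bar h$ be its constant Legendre coefficient. Legendre polynomials are positive definite on the sphere, so any twelve distinct unit vectors satisfy

$$\sum_{\mathbf x\ne\mathbf x'}A(\mathbf x\cdot\mathbf x')\ge\sum_{\mathbf x\ne\mathbf x'}h(\mathbf x\cdot\mathbf x')\ge144\,\bar h-12\,h(1).$$

The icosahedron has inner products $-1$ and $\pm\alpha$ and is a 5-design, so it attains equality in both steps. ∎
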